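\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Many Queries Does It Take to Learn\\ a Random Utility Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random utility model describes choices among $n$ items by a distribution over rankings. We study how many queries are needed to learn its choice probabilities on every set of items, within total variation distance $\varepsilon$. The best known bound is $\exp(\tilde O(\sqrt n))$. We show that $\exp(n^{3/13+o(1)}\,\mathrm{polylog}(1/\varepsilon))$ adaptive queries suffice. The proof reduces learning to approximating set disjointness by a low-dimensional space of functions, and constructs such a space for every distribution. We also prove, with no complexity assumption, that $n^{\Omega(\log(1/\varepsilon))}$ queries are necessary, even if they return exact probabilities. Hence random utility models cannot be learned with $\mathrm{poly}(n,1/\varepsilon)$ queries.
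\end{abstract}

\section{Introduction}

\paragraph{Random utility models.} Predicting what a user will select from a set of alternatives is a basic task in recommendation and preference learning. Its standard general model is the {\em random utility model} (RUM), a probability distribution $R$ over the rankings of $N=\{1,\ldots,n\}$. When shown a nonempty {\em slate} $S\subseteq N$, the user draws a ranking from $R$ and picks the best item of $S$. We write $R_S$ for the distribution of this item. Multinomial logits and their mixtures are special cases.

\paragraph{The learning problem.} A learner chooses slates adaptively and has one of two kinds of access:
\begin{itemize}
\item {\em Sample queries:} a query $S$ returns an independent draw from $R_S$.
\item {\em Exact queries:} a query $S$ returns the vector $R_S$.
\end{itemize}
It {\em learns $R$ with error $\varepsilon$} if, with probability at least $2/3$, its output determines every $R_S$ within total variation distance $\varepsilon$.

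\paragraph{Previous results.} The known bounds are exponentially far apart.
\begin{itemize}
\item Chierichetti et al.\ \cite{small} proved that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice probabilities with a small constant error. This gives a learner with $\exp(\tilde O(\sqrt n))$ queries, which is reported as the best known in \cite{mnl}.
\item Exact reconstruction requires exponentially many queries \cite{recon}. Approximate learning requires $\tilde\Omega(n^2)$ sample queries, because an approximate description needs that many bits \cite{light}.
\end{itemize}
An item wins a slate exactly when the slate is disjoint from the set of better items, so work on disjointness is also relevant. Diakonikolas, Kane and Ren \cite{dkr} agnostically learn disjunctions with complexity $\exp(\tilde O(n^{1/3}))$. They use examples or arbitrary statistical queries, and a slate oracle provides neither. Bottesch, Gavinsky and Klauck \cite{bgk} give the bound $\tilde\Theta(n^{1/4})$ for the quantum communication complexity of disjointness under product distributions, at constant error. We will need inverse polynomial error.

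\paragraph{Context.} The barrier at $\sqrt n$ in \cite{small} concerns the size of the slates. For a learner that may use any slate, it leaves two questions open:
\begin{itemize}
\item Can every RUM be learned with $\mathrm{poly}(n,1/\varepsilon)$ queries?
\item If not, can the exponent $1/2$ be lowered?
\end{itemize}
We show that the first answer is no and the second is yes.

\paragraph{Results on sample queries.} Every RUM can be learned with error $\varepsilon$ from
$$\exp\Big(n^{3/13}\,2^{O(\sqrt{\log n})}\log^{O(1)}(2/\varepsilon)\Big)$$
sample queries, and the output is itself a RUM (Theorem \ref{th:main}). This bounds the number of queries only; the learner takes exponential time. The proof has two parts.
\begin{itemize}
\item {\em Learning based on approximate dimension:} Suppose that, under every distribution, all disjointness functions lie close to a space of dimension $D$. Then $\mathrm{poly}(D,n,1/\varepsilon)$ queries suffice, even if the functions in that space cannot be measured with slates.
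\item {\em Approximate dimension of disjointness:} We show that $\log D\le n^{3/13+o(1)}$ at inverse polynomial error. The exponent $3/13$ is smaller than both $1/3$ and $1/4$. The main tool is a covering lemma for the sets that a random set avoids with noticeable probability.
\end{itemize}

\paragraph{Results on exact queries.} For $2^{-\sqrt n}\le\varepsilon\le 2^{-8}$, every randomized adaptive learner needs $n^{\Omega(\log(1/\varepsilon))}$ exact queries (Theorem \ref{th:lower}). This holds whatever its running time and the form of its output.

\paragraph{Organization of the paper.} Section \ref{sec:learn} reduces learning to approximate dimension. Section \ref{sec:reg} proves the covering lemma, and Section \ref{sec:dim} bounds the dimension. The lower bound is in Section \ref{sec:lower}, and Section \ref{sec:final} states what remains open.

\paragraph{Notations.} For $B,S\subseteq N$, let $A_S(B)=1$ if $B\cap S=\emptyset$ and $A_S(B)=0$ otherwise. We write $x_i$ for the indicator of $i\in B$, and $S_{<i}$ for $\{j\in S:j<i\}$. For a vector $h$ we let $h(S)=\sum_{i\in S}h_i$, and $h_I=h_{i_1}\cdots h_{i_k}$ for a tuple $I=(i_1,\ldots,i_k)$. The norm $\|\cdot\|$ is the $L^2$ norm, and $\log$ is in base 2.

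\section{From approximate dimension to learning}
\label{sec:learn}

Let $D(n,\eta)$ be the least $D$ with the following property: for every distribution $\mu$ over subsets of $N$, some subspace of $L^2(\mu)$ of dimension at most $D$ is within distance $\eta$ of every $A_S$. We first show that the subspace can be spanned by functions $A_T$. The argument is the determinant potential used for linear bandits \cite{aps}.

\begin{lemma}\label{le:span}
Let $0<\eta<1$ and $D=D(n,\eta)$. For every $\mu$ there is a family $\mathcal Q$ of $O(D\log(2D/\eta))$ sets such that every $A_S$ can be written as $\sum_{T\in\mathcal Q}c_TA_T+r$, with $\sum_Tc_T^2\le1$ and $\|r\|\le2\eta$.
\end{lemma}
\begin{proof}
Let $\lambda=4\eta^2$ and $M=\mathrm{Id}+\lambda^{-1}\sum_{T\in\mathcal Q}A_T\otimes A_T$. Starting from $\mathcal Q=\emptyset$, add a set $S$ whenever $\langle A_S,M^{-1}A_S\rangle>\lambda$. Each step at least doubles $\det M$. Apply Fischer's inequality to the approximating subspace and its orthogonal complement. After $q$ steps it gives
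$$2^q\le\det M\le(1+q/\lambda)^De^{q\eta^2/\lambda}=(1+q/\lambda)^De^{q/4},$$
which bounds $q$. At termination put $r=M^{-1}A_S$ and $c_T=\langle A_T,r\rangle/\lambda$. Then $A_S=r+\sum_Tc_TA_T$ and $\|r\|^2/\lambda+\sum_Tc_T^2=\langle A_S,r\rangle/\lambda\le1$.
\end{proof}

The next proof combines multiplicative weights, as used in \cite{ghru}, with the squaring device from the proof of Bazzi's theorem in \cite{raz}.

\begin{theorem}\label{th:reduction}
Let $\eta=\varepsilon/(3n^2)$. Every RUM can be learned with error $\varepsilon$ from $\mathrm{poly}(D(n,\eta),n,1/\varepsilon)$ sample queries, by a learner that outputs a RUM.
\end{theorem}
\begin{proof}
Let $q\ge1$ be the size bound in Lemma \ref{le:span} and let $\tau=\varepsilon/(54n^3q)$. Consider a hypothesis $\hat R$ and an item $a$. Let $\mu$ and $\hat\mu$ be the laws, under $R$ and $\hat R$, of the set of items ranked above $a$. Thus $\EE_\mu[A_T]=R_{T\cup\{a\}}(a)$.

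Take $\mathcal Q$ from Lemma \ref{le:span} for $\hat\mu$. Let $\mathcal Q^+$ consist of $\emptyset$ and all sets $T$ and $T\cup\{i\}$ with $T\in\mathcal Q$ and $i\in N$. The {\em tests} of $\hat R$ are the events ``$a$ wins $T\cup T'\cup\{a\}$'', over all items $a$ and all $T,T'$ in the corresponding $\mathcal Q^+$.

We claim that $\hat R$ has error at most $\varepsilon$ if it agrees with $R$ within $3\tau$ on every test. Let $\tilde A_S=\sum_Tc_TA_T$ be the approximation from the lemma, and put
$$G=1-\sum_{i\in S}x_i\,\tilde A_{S_{<i}}.$$
On every set $B$ disjoint from $S$ we have $G=1$, so $G^2\ge A_S$ everywhere. Since $A_S=1-\sum_{i\in S}x_iA_{S_{<i}}$, we also have
$$\EE_{\hat\mu}[G^2]=\EE_{\hat\mu}[A_S]+\EE_{\hat\mu}[(G-A_S)^2]\le\EE_{\hat\mu}[A_S]+4n^2\eta^2.$$
Now $x_i=1-A_{\{i\}}$ and $A_TA_{T'}=A_{T\cup T'}$. Hence $G^2$ is a combination of tests whose coefficients have absolute sum at most $(1+2n\sqrt q)^2\le9n^2q$. It follows that
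$$\EE_\mu[A_S]\le\EE_\mu[G^2]\le\EE_{\hat\mu}[A_S]+4n^2\eta^2+27n^2q\tau\le\EE_{\hat\mu}[A_S]+\varepsilon/n.$$
So $R_S(a)\le\hat R_S(a)+\varepsilon/n$ for all $a\in S$, which proves the claim.

The learner starts from the uniform $\hat R$. In each round it estimates the probabilities of all tests within $\tau$. If every estimate is within $2\tau$ of the value under $\hat R$, it stops. Otherwise it has a test $E$ with $|R(E)-\hat R(E)|>\tau$, and it knows the sign $\sigma$ of this difference. It multiplies $\hat R$ by $\exp(\sigma\tau\mathbf 1_E)$ and normalizes. By Hoeffding's lemma, $\mathrm{KL}(R\|\hat R)$ drops by at least $\tau^2-\tau^2/8$. The initial value is at most $\ln n!$, so there are $O(n\log n/\tau^2)$ rounds. Polynomially many samples make all estimates correct with probability $2/3$.
\end{proof}

\section{Regular distributions}
\label{sec:reg}

In this section and the next, $n\ge16$ and $\beta\in(0,1/4)$ is an error parameter. We put
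$$H=2^{\sqrt{\log n}}\log(n/\beta),$$
and write $a\lesssim b$ if $a\le H^Cb$ for an absolute constant $C$.

Let $p\in\RR_+^N$ with $p(N)\le n$, and let $\Delta\ge1$. A random set $B$ is {\em $(p,\Delta)$-regular} if, for all $h\in[0,1]^N$ and $y>0$,
\begin{align}
\PP\big(h(B)\ge2\langle p,h\rangle+y\Delta\big)&\le e^{-y},\label{eq:up}\\
\PP\big(h(B)\le\tfrac12\langle p,h\rangle-2y\Delta\big)&\le e^{-y}.\label{eq:low}
\end{align}
A typical example is a union of independently chosen blocks of size $\Delta$.

\subsection{From arbitrary distributions to regular ones}

\begin{lemma}\label{le:part}
Let $\pi$ be a random probability vector on at most $n$ points, defined on a finite probability space, and let $\kappa\ge1$. There are an event $\mathcal E$ with $\PP(\mathcal E)\ge n^{-\kappa}$ and a probability vector $\rho$ such that, for all real vectors $h$ and all $y>0$,
$$\PP\big(\langle\pi,h\rangle\ge\ln\langle\rho,e^h\rangle+y/\kappa\ \big|\ \mathcal E\big)\le e^{-y}.$$
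\end{lemma}
\begin{proof}
Choose a nonempty $\mathcal E$ and $\rho$ maximizing $\PP(\mathcal E)\exp(\kappa\min_{\mathcal E}\langle\pi,\ln\rho\rangle)$. The maximum exists by compactness. The whole space with uniform $\rho$ has value at least $n^{-\kappa}$, so $\PP(\mathcal E)\ge n^{-\kappa}$. Now replace $\rho$ by $\rho e^h/\langle\rho,e^h\rangle$, and $\mathcal E$ by the subevent in the statement. The exponential factor grows by at least $e^y$, and maximality gives the bound.
\end{proof}

\begin{lemma}\label{le:decomp}
Suppose that $|B|\le s$ always, and let $1\le K\le s$. Up to an event of probability at most $\beta$, the values of $B$ can be split into parts on each of which $B$ is $(p,s/K)$-regular for some $p$. The logarithm of the number of parts is $\lesssim K$.
\end{lemma}
\begin{proof}
Condition on $|B|=t$. For $t=0$ take $p=0$. Otherwise apply Lemma \ref{le:part} with $\pi$ uniform on $B$ and $\kappa=K$, and put $p=t\rho$. For $h\in[0,1]^N$ and $|u|\le1$ we have $\ln\langle\rho,e^{uh}\rangle\le(u+u^2)\langle\rho,h\rangle$. The choices $u=1$ and $u=-1/2$ give \eqref{eq:up} and \eqref{eq:low} on $\mathcal E$. Remove $\mathcal E$ and repeat, at most $\lceil n^K\ln(1/\beta)\rceil$ times.
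\end{proof}

Lemma \ref{le:part} controls linear tests. It also controls tests of higher order.

\begin{lemma}\label{le:tensor}
Let $d\ge1$, $0<\zeta<1$, and $\kappa\ge Cd^2\zeta^{-4}\ln^2(n/\zeta)$ for a large constant $C$. Conditionally on the event $\mathcal E$ of Lemma \ref{le:part}, we have $\|\EE[(\pi-\rho)^{\otimes d}]\|_1\le\zeta^d$.
\end{lemma}
\begin{proof}
Lemma \ref{le:part} and Hoeffding's lemma give, for $u>0$,
\begin{equation}\label{eq:hoef}
\PP\big(|\langle\pi-\rho,h\rangle|>u\|h\|_\infty\big)\le2e^{-\kappa u^2/2}.
\end{equation}
Fix a tensor $T_0$ of order $d$ with entries in $[-1,1]$. Let $u=\zeta/4$ and $m=\lceil C'd\zeta^{-2}\ln(n/\zeta)\rceil$. Given $\pi$, let $\hat\pi_1,\ldots,\hat\pi_d$ be independent empirical distributions, each of $m$ draws from $\pi$. Obtain $T_k$ by contracting the first index of $T_{k-1}$ with $\hat\pi_k-\rho$. Then $|T_d|\le2^d$ and $\EE[T_d]=\langle T_0,\EE[(\pi-\rho)^{\otimes d}]\rangle$.

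Each entry of $T_k$ is $\langle\hat\pi_k-\rho,h\rangle$, where the vector $h$ is obtained by fixing all other indices of $T_{k-1}$. Over all $k$ and all possible draws there are at most $dn^{dm}$ such vectors. By \eqref{eq:hoef}, all of them satisfy $|\langle\pi-\rho,h\rangle|\le u\|h\|_\infty$, except with probability $2dn^{dm}e^{-\kappa u^2/2}$. By Hoeffding's inequality, those that actually occur satisfy $|\langle\hat\pi_k-\pi,h\rangle|\le u\|h\|_\infty$, except with probability $2dn^de^{-mu^2/2}$.

For suitable $C'$ and $C$, both probabilities are at most $(\zeta/8)^d$. Outside these two events $|T_d|\le(2u)^d$. Thus $\EE|T_d|\le(\zeta/2)^d+2(\zeta/4)^d\le\zeta^d$.
\end{proof}

\subsection{From regularity to covers}

Let $B$ be $(p,\Delta)$-regular. Fix a {\em depth} $k\ge1$ and put $\ell=k\ln n$. A tuple $I$ of length less than $k$, possibly empty, is {\em rare} if $\EE[x_I]<n^{-k}$. Its {\em neighborhood} $\Gamma(I)$ is empty if $I$ is rare, and otherwise
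$$\Gamma(I)=\{j:p_{j|I}>4p_j\},\qquad\text{where } p_{j|I}=\PP(j\in B\mid x_I=1).$$
Integrating \eqref{eq:up} under a condition of probability at least $e^{-\ell}$ gives $\sum_{j\in\Gamma(I)}p_{j|I}\le2p(\Gamma(I))+(\ell+1)\Delta$. Therefore
\begin{equation}\label{eq:nbhd}
4p(\Gamma(I))\le\sum_{j\in\Gamma(I)}p_{j|I}\le4\ell\Delta.
\end{equation}
Position $m$ of a tuple $(i_1,\ldots,i_k)$ is {\em boosted} if $i_m\in\Gamma(i_1,\ldots,i_{m-1})$. The tuple is {\em plain} if no position is boosted. By the chain rule, a plain $k$-tuple satisfies
\begin{equation}\label{eq:plain}
\EE[x_I]\le\max\{4^kp_I,\,n^{-k}\}.
\end{equation}

Given $4\le\Lambda\le n$, let $N_1=\{i:p_i\ge1/\Lambda\}$ be the set of {\em heavy} items. Let $d$ be the least even integer with $2^{-d}\le\beta/2$. The proof below bounds an even centered moment after a density increment, in the spirit of Kelley, Lovett and Meka \cite{klm}.

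\begin{lemma}\label{le:cover}
There is a family $\mathcal N$ of subsets of $N_1$, with $\log|\mathcal N|\lesssim1$, such that:
\begin{itemize}
\item[(a)] every $X\in\mathcal N$ has $p(X)\lesssim\Delta$, and $\mathcal N$ contains all sets $\Gamma(I)\cap N_1$ of depth $d$;
\item[(b)] every $S\subseteq N_1$ with $\EE[A_S]\ge\beta$ is covered by a subfamily $\mathcal C\subseteq\mathcal N$ with $|\mathcal C|\lesssim\Lambda$ and $\sum_{X\in\mathcal C}p(X)\lesssim\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Use depth $d$, and put $g=\lceil\sqrt{\log n}\rceil$, $\xi=2^{-9g-1}$ and $\gamma=10\ell\log n/\xi$. For nonempty $S\subseteq N_1$, let $\pi_S$ be the probability vector on $S$ proportional to $p$. Call $X$ {\em efficient} for $S$ if
$$c(X):=1/\Lambda+p(X)/\Delta\le\gamma\,\pi_S(X).$$
For (b), it suffices that $\mathcal N$ contain an efficient set for every nonempty $S\subseteq N_1$ with $\EE[A_S]\ge\beta$. Indeed, this condition on $S$ passes to subsets, so we can repeatedly remove a set that is efficient for the uncovered part. While that part is nonempty, its weight lies in $[1/\Lambda,n]$. Hence $\sum_{X\in\mathcal C}c(X)\le\gamma(1+2\ln n)\lesssim1$.

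Start with the sets $X(I,b)=\{j\in\Gamma(I)\cap N_1:p_{j|I}\ge bp_j\}$, where $b\in[4,\Lambda]$ is a power of two. By \eqref{eq:nbhd}, $c(X(I,b))\le5\ell/b$. Suppose that $\sum_{j\in S\cap\Gamma(I)}p_{j|I}\ge\xi p(S)$ for some $I$. Then $\pi_S(X(I,b))\ge\xi/(2b\log n)$ for some $b$, and this set is efficient. So let $\mathcal S$ be the family of nonempty $S\subseteq N_1$ with $\EE[A_S]\ge\beta$ that still lack an efficient set. Each $S\in\mathcal S$ satisfies
\begin{equation}\label{eq:boostS}
\sum_{j\in\Gamma(I)}\pi_S(j)\,\frac{p_{j|I}}{p_j}\le\xi\qquad\text{for all }I.
\end{equation}

Apply Lemma \ref{le:part} on $N_1$ to $\pi_S$, with $S$ uniform in $\mathcal S$. Take $\kappa\lesssim1$ as in Lemma \ref{le:tensor} for $\zeta=2^{-g-7}$. We obtain $\mathcal E\subseteq\mathcal S$ and $\rho$. Let
$$X=\{j\in N_1:\rho_j>\xi p_j/(4\ell\Delta)\},$$
so that $c(X)\le5\ell/\xi$. We claim that $\rho(X)\ge1/2$. Given the claim, \eqref{eq:hoef} shows that $\pi_S(X)\ge1/4$ for at least half of the sets in $\mathcal E$, and $X$ is efficient for these. Adding $X$ to $\mathcal N$ therefore removes at least a fraction $n^{-\kappa}/2$ of $\mathcal S$. After $\lceil2n^{\kappa+1}\rceil$ repetitions $\mathcal S$ is empty, and the lemma follows.

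To prove the claim, suppose that $G=N_1\setminus X$ has $\rho(G)>1/2$. Let $S$ be uniform in $\mathcal E$ and independent of $B$, and put
$$Y=\sum_{j\in G}(\pi_S(j)-\rho_j)\,x_j/p_j.$$
Apply \eqref{eq:low} with $y=\ell$, taking $h_j=4\ell\Delta\rho_j/(\xi p_j)\le1$ on $G$ and $h_j=0$ elsewhere. It gives $\sum_{j\in G}\rho_jx_j/p_j\ge1/8$, except with probability $e^{-\ell}\le\beta/2$. If also $B\cap S=\emptyset$, then $Y\le-1/8$. Hence
\begin{equation}\label{eq:moment}
\EE[Y^d]\ge(\beta/2)\,8^{-d}\ge16^{-d}.
\end{equation}

On the other hand, $\EE[Y^d]=\sum_{I\in G^d}\Phi(I)\Psi(I)$, where $\Phi(I)=\EE[x_I]/p_I$ and $\Psi=\EE[(\pi_S-\rho)^{\otimes d}]$. We split the tuples into two classes.
\begin{itemize}
\item If $I$ has a rare proper prefix, then $\Phi(I)\le1$. If it has none and has fewer than $d/g$ boosted positions, then $\Phi(I)\le4^dn^{d/g}\le2^{(g+2)d}$. By Lemma \ref{le:tensor}, all these tuples together contribute at most $2^{(g+2)d}\zeta^d=32^{-d}$.
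\item For the other tuples we use $|\Psi|\le\EE[(\pi_S+\rho)^{\otimes d}]$. Fix $S$ and the set of boosted positions. Write $\Phi(I)$ as a product of ratios $p_{j|I'}/p_j$ over the prefixes $I'$, and sum from the last position to the first. An unboosted position contributes a factor at most $8$. A boosted one contributes at most $2\xi$, by \eqref{eq:boostS}, \eqref{eq:nbhd} and the definition of $G$. The total is at most $2^d8^d(2\xi)^{d/g}=32^{-d}$.
\end{itemize}
Thus $\EE[Y^d]\le2\cdot32^{-d}$, which contradicts \eqref{eq:moment}.
\end{proof}

\section{The approximate dimension of disjointness}
\label{sec:dim}

We use two standard consequences of the theory of Chebyshev polynomials; see \cite{sv}. In both, $0<\delta\le1/2$.
\begin{itemize}
\item For $0<\theta\le1$ there is a polynomial $Q_{\theta,\delta}$ of degree $k=O(\theta^{-1/2}\log(1/\delta))$ that equals $1$ at $0$, maps $[0,1]$ into $[0,1]$, and is at most $\delta$ on $[\theta,1]$. It satisfies $|Q_{\theta,\delta}(z)|\le(4z)^k$ for $z\ge1$.
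\item The function $e^{-z}$ can be approximated within $\delta$ on $[0,b]$ by a polynomial of degree $O(\sqrt{(b+\log(1/\delta))\log(1/\delta)})$.
\end{itemize}

\subsection{From covers to bounded approximations}

Let $B'$ be a set determined by $B$. We call $B'$ {\em $c$-easy} if there is a space $V$ of functions of $B$, with $\log\dim V\lesssim c$, such that for every $S$ some $[0,1]$-valued $f\in V$ has $\EE|f-A_S(B')|=O(\beta)$.

Easy sets can be combined in two ways. For a union we multiply the approximations, so errors add and dimensions multiply. If the values of $B$ are split into parts, we approximate on each part separately, so errors average and dimensions add.

The next lemma is the linear algebra of quantum search in a tree, due to Belovs \cite{belovs} and Montanaro \cite{mont}.

\begin{lemma}\label{le:search}
Let $(B_j)_{j\in\mathcal J}$ be sets determined by $B$, and let $T\ge1$. There is a space $V$ with $\log\dim V=O(\sqrt T\log(1/\beta)\log(n|\mathcal J|))$ that contains, for all $J\subseteq\mathcal J$ and $S\subseteq N$, a $[0,1]$-valued function $f$ such that:
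\begin{itemize}
\item $f\le\beta$ if $B_j$ meets $S$ for some $j\in J$;
\item $f\ge1-\beta$ if none does and $\sum_{j\in J}(1+|B_j|)\le T$.
\end{itemize}
\end{lemma}
\begin{proof}
Take orthonormal vectors $e_0$, $e_j$ and $e_{j,i}$, for $j\in\mathcal J$ and $i\in N$. Let $\Pi$ be the projection onto the span of the vectors $v_j=e_j+\sum_{i\in B_j}e_{j,i}$, $j\in\mathcal J$. Let $\Pi'$ be the projection onto the span of $e_0+\sum_{j\in J}e_j$ and all $e_{j,i}$ with $i\notin S$. Put $M=(\Pi+\Pi')/2$, $\theta=1/(40(T+1))$ and
$$y=\langle e_0,Q_{\theta,1/10}(M)e_0\rangle\in[0,1].$$

If $j\in J$ and $i\in B_j\cap S$, then $e_0-e_j+e_{j,i}\in\ker M$, so $y\ge1/3$.

In the second case let $v=\sum_{j\in J}v_j$. Then $\Pi v=v$, $\Pi'(e_0+v)=e_0+v$ and $\|v\|^2\le T$. Every unit vector $w$ with $\langle w,Mw\rangle\le\theta$ satisfies
$$\langle e_0,w\rangle^2\le(T+1)(\|\Pi w\|+\|\Pi'w\|)^2\le4(T+1)\theta=1/10.$$
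So $e_0$ has spectral mass at most $1/10$ in $[0,\theta]$, and $y\le1/5$.

Let $f=\PP(\mathrm{Bin}(r,y)\le r/4)$ with $r=O(\log(1/\beta))$. This is a polynomial of degree $O(r\sqrt T)$ in the entries of $\Pi$, and these depend only on $B$.
\end{proof}

\begin{lemma}\label{le:heavy}
If $B$ is $(p,\Delta)$-regular, then $B\cap N_1$ is $\sqrt{\Lambda+\Delta}$-easy.
\end{lemma}
\begin{proof}
We may assume that $S\subseteq N_1$. We may also assume that $\EE[A_S]\ge\beta$, since otherwise $f=0$ will do. Take $\mathcal N$ and $\mathcal C$ from Lemma \ref{le:cover}. Choose $W$ with $16\le W\lesssim\Lambda+\Delta$, independent of $S$, that bounds both $|\mathcal C|$ and $\sum_{Y\in\mathcal C}p(Y)$. By \eqref{eq:up} we can choose it so that, except with probability $\beta$, also $|B\cap Y|\le W$ for all $Y\in\mathcal N$. Our functions vanish on the exceptional event.

Let $m_i$ be the number of members of $\mathcal C$ that contain $i$. Then $\langle p,m\rangle\le W$ and $m(B)\le W^2$. Because the members overlap, $m(B)$ may be too large for Lemma \ref{le:search}. We reduce it by a random process that builds a set $X$, initially empty.

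In each round let $T=m(B\setminus X)$, and make $d$ independent draws. A draw returns the item $i\notin X$ with probability
\begin{equation}\label{eq:draw}
m_ix_i\,\frac{1-Q_{16/W,\,1/(2d)}(T/W^2)}{T},
\end{equation}
and otherwise fails. The fraction is a polynomial in $T$. If all draws succeed, add to $X$ the sets $\Gamma(I)\cap N_1$ for all proper prefixes $I$ of the drawn tuple. We run $r=\lceil4d\ln(W^2/\beta)\rceil$ rounds.

By \eqref{eq:plain}, the sum of $m_Ix_I$ over plain $d$-tuples has mean at most $(4W)^d$. It is thus at most $(8W)^d$, except with probability $\beta$. Fix such a $B$, and consider a round with $T>16W$. All draws succeed with probability at least $1/2$. Given this, the tuple is plain with probability at most $2^{-d}$, so some fixed position is boosted with probability at least $1/(2d)$. That probability equals the expected fraction of $T$ lying in the neighborhood of the preceding prefix. Hence the round multiplies $T$ by at most $1-1/(4d)$ in expectation. At the end $T\le16W$, except with probability $\beta$.

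For each possible final $X$, apply Lemma \ref{le:search} to the sets $B_*=B\cap X$ and $B_Y=(B\cap Y)\setminus X$, $Y\in\mathcal N$, with $J=\mathcal C\cup\{*\}$. One of the sets indexed by $J$ meets $S$ if and only if $B$ does. When the process succeeds,
$$\sum_{j\in J}(1+|B_j|)\le(W+1)+rdW+16W\lesssim W.$$
Let $f_X$ be the resulting function, and let $w_X(B)$ be the probability that the process ends at $X$. Then $f=\sum_Xw_Xf_X$ is $[0,1]$-valued and has error $O(\beta)$. By \eqref{eq:draw}, each $w_X$ is a polynomial in $x$ of degree $\lesssim\sqrt W$. There are at most $(|\mathcal N|+1)^{rd}$ possible sets $X$, which gives the dimension bound.
\end{proof}

The first step of the next proof is due to Babai, Frankl and Simon \cite{bfs}. It is also the first step in \cite{dkr}.

\begin{lemma}\label{le:quarter}
Every random subset of a fixed set of $u$ items is $u^{1/4}$-easy.
\end{lemma}
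\begin{proof}
It suffices to treat $u=n\ge16$. For $S,U\subseteq N$, let $E_{S,U}$ be the event that $B\cap S=\emptyset$ and $|B\cap U|>n^{3/4}$. By sampling and a union bound, some list of $\lceil2n/\beta\rceil$ sets has a member in every $E_{S,U}$ of probability above $\beta$.

Given $S$, start from $U=N$. While $\PP(E_{S,U})>\beta$, subtract such a member from $U$. This keeps $S\subseteq U$ and stops within $n^{1/4}$ steps. So the logarithm of the number of possible final sets $U$ is $\lesssim n^{1/4}$, and we may sum the spaces built for each of them.

Fix $U$, and output $0$ when $|B\cap U|>n^{3/4}$. On the complementary event, apply Lemma \ref{le:decomp} to $B\cap U$ with $K=n^{1/4}$, so that $\Delta=\sqrt n$. On each part take $\Lambda=\sqrt n$. The heavy items of $B\cap U$ form an $n^{1/4}$-easy set by Lemma \ref{le:heavy}. By \eqref{eq:up}, the other items form a set $B_0$ of size at most $z=\sqrt n\,(2+\ln(1/\beta))$, except with probability $\beta$. For $B_0$ we use $Q_{1/z,\beta}(|B_0\cap S|/z)$ when $|B_0|\le z$, and $0$ otherwise.
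\end{proof}

When $\Lambda$ is small, it pays to apply Lemma \ref{le:quarter} to groups of members of the cover.

\begin{lemma}\label{le:group}
If $B$ is $(p,\Delta)$-regular and $1\le G\le n$, then $B\cap N_1$ is $c$-easy for
$$c=\sqrt G\,\big(1+\Lambda/G+(\Lambda\Delta/G)^{1/4}\big).$$
\end{lemma}
\begin{proof}
Again assume that $\emptyset\ne S\subseteq N_1$ and $\EE[A_S]\ge\beta$. The cover in Lemma \ref{le:cover} has at most $F\lesssim\Lambda$ members. Since $p_i\ge1/\Lambda$ on $N_1$, their cardinalities sum to at most $M\lesssim\Lambda\Delta$.

Cut every member of $\mathcal N$, in a fixed way, into chunks of $\lceil M/G\rceil$ items, the last one possibly smaller. The cover then has at most $F+G$ chunks. Pack them greedily, closing a group once it has at least $F/G+1$ chunks or total size at least $M/G$. This covers $S$ by sets $U_1,\ldots,U_r$ with $r\le3G$. Each is a union of at most $F/G+2$ chunks and has at most $2M/G+1$ items.

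For every set $U$ of this form, apply Lemma \ref{le:quarter} to $B\cap U$ with error parameter $\beta/(3G)$. Let $V$ be the sum of these spaces. Then $\log\dim V\lesssim c/\sqrt G$, and $V$ contains $[0,1]$-valued approximations $f_1,\ldots,f_r$ of the functions $A_{S\cap U_j}$.

On $\{0,1\}^r$, the function $Q_{1/r,\beta}(\frac1r\sum_j(1-y_j))$ is within $\beta$ of $y_1\cdots y_r$. Its multilinear extension has degree $\lesssim\sqrt G$. Being an expectation over independent Bernoulli variables, this extension maps $[0,1]^r$ into $[0,1]$ and is $1$-Lipschitz in each coordinate. Evaluating it at $(f_1,\ldots,f_r)$ proves the lemma.
\end{proof}

\subsection{From regularity to polynomials}

For the items that remain after the heavy ones are removed, we give up boundedness. We use a truncated inclusion--exclusion formula in which neighborhoods are handled separately. Its remainder is small in $L^1$, and a short sequence of exponential factors makes it small in $L^2$.

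\begin{lemma}\label{le:poly}
Let $B$ be $(p,\Delta)$-regular. There is an event $\mathcal T$ such that, for every $S$, some polynomial $F(x)$ of degree $\lesssim\Delta^{3/4}$ satisfies $\|\mathbf 1_{\mathcal T}F-A_S\|^2=O(\beta)$.
\end{lemma}
\begin{proof}
Assume $H\le n$, as otherwise $F=A_S$ works. Let $\lambda=4\Delta\ln(1/\beta)$. If $p(S)>\lambda$, then $\EE[A_S]\le\beta$ by \eqref{eq:low}, and we take $F=0$. So suppose that $p(S)\le\lambda$, and write $Z=|B\cap S|$.

{\em Step 1: approximating $e^{-uZ}$.} Fix $u>0$ and a depth $k$. Put $t=1-e^{-u}$ and $E(S')=e^{-u|B\cap S'|}$. We define a tree of tuples, together with sets $S_I$, starting from $S_\emptyset=S$. At a node $I$, order $S_I$ so that the items of $\Gamma(I)$ come first. The children of $I$ are the tuples $(I,i)$ with $i\in S_I\setminus\Gamma(I)$, and $S_{(I,i)}$ consists of the items preceding $i$ in this order. Telescoping gives
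$$E(S_I)=E(S_I\cap\Gamma(I))-t\sum_{i\in S_I\setminus\Gamma(I)}x_i\,E(S_{(I,i)}).$$
Expanding down to depth $k$, we get
\begin{equation}\label{eq:expand}
\Big|e^{-uZ}-\sum_{|I|<k}(-t)^{|I|}x_I\,E(S_I\cap\Gamma(I))\Big|\le t^kY,\qquad Y=\sum_{|I|=k}x_I,
\end{equation}
where both sums range over nodes of the tree.

The nodes are plain tuples of distinct items. Each entry of a node is the last of the remaining entries, in the order attached to the preceding prefix. So a set of items determines at most one node. Together with \eqref{eq:plain}, this yields
\begin{equation}\label{eq:Y}
Y\le\frac{Z^k}{k!},\qquad\EE[Y]\le\frac{(4\lambda)^k+1}{k!}\le\Big(\frac{5e\lambda}{k}\Big)^k.
\end{equation}

By \eqref{eq:up} and \eqref{eq:nbhd}, except with probability $\beta/n$, all neighborhoods of depth $k$ satisfy $|B\cap\Gamma(I)|\le\Delta(3k\ln n+\ln(n/\beta))$. This event does not depend on $S$. On it, replace each $E(S_I\cap\Gamma(I))$ in \eqref{eq:expand} by a polynomial with error $(2n)^{-k}$. We obtain a polynomial $F_{u,k}$ with
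\begin{equation}\label{eq:Fuk}
\deg F_{u,k}\lesssim k\big(1+\sqrt{u\Delta}\big),\qquad|F_{u,k}-e^{-uZ}|\le t^kY+2^{-k}.
\end{equation}
In particular $|F_{u,k}|\le(4n)^k$ on this event.

{\em Step 2: combining several values of $u$.} Let $F_0=Q_{1/\lambda,\beta}(Z/\lambda)$, and let $k_0\lesssim\sqrt\lambda$ be the degree of $Q_{1/\lambda,\beta}$. Define
$$u_1=\frac{k_0\ln(4n)+\ln(1/\beta)}{\lambda},\qquad u_{l+1}=\frac{u_l^2}{2u_1}.$$
Then $u_l=u_12^{1-2^{l-1}}$. Let $L=O(\log\log n)$ be the least positive integer with $u_{L+1}\le1/(2n)$. For $l=1,\ldots,L$, let $k_l$ be the least integer such that
$$k_l\ge120\lambda u_1\qquad\text{and}\qquad3\,(4n)^{k_0+\cdots+k_{l-1}}\,2^{-k_l}\le\beta/L.$$
Since $(\log n)^{O(L)}\lesssim1$, we have $k_l\lesssim\sqrt\Delta$ and $u_l\lesssim1/\sqrt\Delta$. Put $F_l=F_{u_l,k_l}$ and $F=F_0F_1\cdots F_L$. By \eqref{eq:Fuk}, $\deg F\lesssim\Delta^{3/4}$. Let $\mathcal T$ be the intersection of the $L$ events from Step 1, so that $\PP(\mathcal T)\ge1-O(\beta)$.

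Write $E_l=e^{-u_lZ}$. The product $F_0E_1\cdots E_L$ is within $\beta$ of $A_S$ everywhere. This follows from the choice of $F_0$ when $Z\le\lambda$, and from the choice of $u_1$ when $Z>\lambda$. Moreover,
$$F-F_0E_1\cdots E_L=\sum_{l=1}^LF_0\cdots F_{l-1}\,(F_l-E_l)\,E_{l+1}\cdots E_L.$$
The trailing product is at most $1$ and at most $2E_{l+1}$, also for $l=L$. Take $k=k_l$. Using $t\le u_l$, \eqref{eq:Y} and $Z^ke^{-uZ}/k!\le u^{-k}$, we find
$$\|t^kYE_{l+1}\|^2\le u_l^{2k}\,u_{l+1}^{-k}\,\EE[Y]\le\Big(\frac{10e\lambda u_1}{k}\Big)^k\le4^{-k}.$$
So the $l$-th summand, restricted to $\mathcal T$, has norm at most $3(4n)^{k_0+\cdots+k_{l-1}}2^{-k_l}\le\beta/L$. The triangle inequality completes the proof.
\end{proof}

\subsection{The query bound}

\begin{theorem}\label{th:dim}
For $0<\eta<1$,
$$\log D(n,\eta)\le n^{3/13}\,2^{O(\sqrt{\log n})}\log^{O(1)}(2/\eta).$$
\end{theorem}
\begin{proof}
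Let $K=n^{3/13}$, so that $n=K^{13/3}$. Let $\beta=\eta^2/(C\log n)$ for a large constant $C$. We may assume that $n$ is large and that $K\ge8\ln(1/\beta)$, since otherwise the bound $D\le2^n$ suffices.

Suppose that $|B|\le s$ always, where $K^{7/3}<s\le n$. We find $B^*\subseteq B$ with $|B^*|\le s/2$ such that $B\setminus B^*$ is $K$-easy. Apply Lemma \ref{le:decomp}, so that $\Delta=s/K$, and take $\Lambda=16n/s$. On each part $p(N\setminus N_1)\le s/16$. By \eqref{eq:up}, $|B\setminus N_1|\le s/2$ except with probability $\beta$. Put $B^*=B\setminus N_1$ when this holds, and $B^*=\emptyset$ on all exceptional events. It remains to check that $B\cap N_1$ is $K$-easy on each part.
\begin{itemize}
\item If $s\le K^3$, then $\Lambda\le16K^2$ and $\Delta\le K^2$. Lemma \ref{le:heavy} applies.
\item If $s>K^3$, then $\Lambda\le16K^{4/3}$ and $\Lambda\Delta=16K^{10/3}$. Lemma \ref{le:group} with $G=K^{2/3}$ gives $c=O(K)$.
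\end{itemize}

Start from $s=n$ and repeat this step at most $\log n$ times. We obtain $B=B'\cup B''$ with $|B''|\le K^{7/3}$, where every $A_S(B')$ has a $[0,1]$-valued approximation $f'$ with $L^1$ error $O(\beta\log n)$.

Next split the values of $B''$ by Lemma \ref{le:decomp}, with $\Delta=K^{4/3}$, and apply Lemma \ref{le:poly} on each part. The degree is $\lesssim\Delta^{3/4}=K$. This gives $f''$ with $\|f''-A_S(B'')\|^2=O(\beta)$. The products $f'f''$ lie in a fixed space with $\log\dim\lesssim K$. Since $|f'|\le1$,
$$\|f'f''-A_S(B)\|\le\|f''-A_S(B'')\|+\|f'-A_S(B')\|=O\big(\sqrt{\beta\log n}\big),$$
which is at most $\eta$.
\end{proof}

Theorems \ref{th:reduction} and \ref{th:dim} together give our main result.

\begin{theorem}\label{th:main}
Every RUM on $n$ items can be learned with error $\varepsilon$ from
$$\exp\Big(n^{3/13}\,2^{O(\sqrt{\log n})}\log^{O(1)}(2/\varepsilon)\Big)$$
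sample queries, by a learner that outputs a RUM.
\end{theorem}

\section{Exact queries}
\label{sec:lower}

For the lower bound we plant a parity, as in Feldman's statistical query bound for conjunctions \cite{feld}. That alone does not defeat exact queries: a large slate containing the parity shows a tiny deviation, and group testing would locate it. We therefore mask large slates by a random perturbation of the model, which we analyze by interpolation. The next lemma uses the probabilistic polynomial for OR \cite{tarui}.

Let $m=n-1$. Let $\mathcal B_t$ be the family of subsets of $\{1,\ldots,m\}$ of size at most $t$, and put $v_S=(A_S(B))_{B\in\mathcal B_t}$.

\begin{lemma}\label{le:interp}
Let $t\ge C\log n\log(2q)$ for a large constant $C$. For distinct $S_1,\ldots,S_q\subseteq\{1,\ldots,m\}$ and any $b\in\RR^q$, there is a vector $\sigma$ with $\langle\sigma,v_{S_i}\rangle=b_i$ for all $i$ and $\|\sigma\|_1\le(2n)^t\|b\|_1$.
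\end{lemma}
\begin{proof}
The functions $S\mapsto\langle\sigma,v_S\rangle$ are the multilinear polynomials of degree at most $t$ in the indicators of $i\notin S$. By linearity we may take $b=(1,0,\ldots,0)$.

Choose $u$ uniformly in $\{0,\ldots,\lceil\log n\rceil\}$, and put each item in a set $T$ independently with probability $2^{-u}$. Then $T$ meets a given nonempty set in exactly one item with probability $\Omega(1/\log n)$. So there are $T_1,\ldots,T_t$ such that each $S_i\triangle S_1$ with $i>1$ meets some $T_l$ in exactly one item. The polynomial $\prod_l(1-|T_l\cap(S\triangle S_1)|)$ takes the required values, and its coefficients have absolute sum at most $(1+2m)^t$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $j=\lfloor\log(1/\varepsilon)\rfloor-4\ge1$. Learning RUMs with error $\varepsilon$ requires at least
$$\frac1{4n}\Big(\frac{n}{Cj\log^3n}\Big)^j$$
exact queries, where $C$ is an absolute constant.
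\end{theorem}
\begin{proof}
We may take $\varepsilon=2^{-j-4}$ and $Cj\log^3n<n$. A random set $B\subseteq\{1,\ldots,m\}$ defines a RUM: rank $B$ first, then item $n$, then the rest, with each group in increasing order. Let $f(S)=\EE[A_S]$. Item $n$ wins $S\cup\{n\}$ with probability $f(S)$. For $i\in S$ we have
$$\PP(\min(B\cap S)=i)=f(S_{<i})-f(S_{<i}\cup\{i\}).$$
So any exact query can be answered from at most $n$ values of $f$.

Consider then a learner that evaluates $f$ at $q$ distinct nonempty sets. We may assume that $q\le n^j$. Take $t=\Theta(j\log^2n)$ as in Lemma \ref{le:interp}, and put $M=|\mathcal B_t|\le n^t$ and $\tau=\varepsilon/(40M^2)$. Choose an integer $s=\Theta(j\log^3n)$ with $q(2n)^t2^{-s}\le\tau/20$. For large $C$ we have $j\le t\le s<m$.

Let $(\gamma_B)_{B\in\mathcal B_t}$ be independent centered Gaussians of variance $\tau^2$. In the {\em null model}, every $B$ has mass $2^{-m-1}$, each $B\in\mathcal B_t$ has additional mass $1/(4M)+\gamma_B$, and the remaining mass is on $\{1,\ldots,m\}$. For $|J|=j$, the {\em planted model} adds $2^{-m-1}(-1)^{|B\cap J|}$ to every mass. For $S\ne\emptyset$, the two models give
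$$f_0(S)=\bar f(S)+\langle\gamma,v_S\rangle,\qquad f_J(S)=f_0(S)+2^{-|S|-1}\mathbf 1[J\subseteq S],$$
where $\bar f$ is deterministic.

With probability at least $0.99$, all $|\gamma_B|\le\varepsilon/(4M)$. In that case both models are probability distributions, $|f_0(J)-\bar f(J)|\le\varepsilon/4$, and $f_J(J)=f_0(J)+8\varepsilon$. We let the learner make its $q$ evaluations for every value of $\gamma$. Let $P_0$ and $P_J$ be the laws of its transcript, including its coins. Comparing its estimate of $f(J)$ with $\bar f(J)+4\varepsilon$ shows that $d_{\rm TV}(P_0,P_J)\ge0.3$.

Let $P'_J$ be the law of the transcript when the planted term is kept only for $|S|>s$. Fix a transcript with queries $S_1,\ldots,S_q$. Lemma \ref{le:interp} shows that the vectors $v_{S_i}$ are linearly independent. It also gives $\sigma$, with $\|\sigma\|_2\le\tau/20$, such that $\langle\sigma,v_{S_i}\rangle$ is the planted term kept at $S_i$.

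Let $r_i$ be the component of $v_{S_i}$ orthogonal to its predecessors. Given the earlier transcript, the $i$-th answer is Gaussian with variance $\tau^2\|r_i\|_2^2$ under both $P_0$ and $P'_J$. The two means differ by $\langle\sigma,r_i\rangle$, which depends only on $S_1,\ldots,S_i$. By the chain rule and Bessel's inequality,
$$\mathrm{KL}(P_0\|P'_J)=\EE\sum_{i=1}^q\frac{\langle\sigma,r_i\rangle^2}{2\tau^2\|r_i\|_2^2}\le\frac1{800}.$$
Pinsker's inequality gives $d_{\rm TV}(P_0,P'_J)\le1/40$.

Let $E_J$ be the event that some query of size at most $s$ contains $J$. The experiments $P'_J$ and $P_J$ coincide until $E_J$ occurs. Hence $0.3\le2/40+P_0(E_J)$, and $P_0(E_J)\ge1/4$ for every $J$. Summing over $J$, we get $q\binom sj\ge\frac14\binom mj$. Thus $q\ge\frac14(m/s)^j$, and dividing by $n$ gives the theorem.
\end{proof}

\section{Final remarks}
\label{sec:final}

We have shown that RUMs cannot be learned with $\mathrm{poly}(n,1/\varepsilon)$ queries, and that adaptive queries lower the known exponent from $1/2$ to $3/13$. The two bounds do not match. At error $1/n$, the query complexity lies between $n^{\Omega(\log n)}$ and $\exp(n^{3/13+o(1)})$. By Theorem \ref{th:reduction}, any better bound on $D(n,\eta)$ would carry over to RUMs. We do not know whether a polynomial number of queries suffices for each fixed $\varepsilon$, or whether the running time can be brought down to the number of queries.

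\end{document}
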